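# Approximability of Placement Sequencing on Collect-and-Place Machines with Spindle Jumping

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study placement sequencing on a collect-and-place machine with many component types, a linear feeder magazine that is stationary or moves at a fixed speed, and a rotary head with $q$ spindles. The head may jump between spindles, in time proportional to the angle turned. Assuming that travel from the magazine to the board takes at least one indexing step, we give a polynomial-time $O(q^{1/4}\log^2 q)$-approximation. When $q$ is part of the input, we prove that no constant ratio is achievable unless P = NP. Under the Almost-Exponential Time Hypothesis, we exclude the ratio $2^{(\log q)^{1-\varepsilon}}$ for every fixed $\varepsilon\in(0,1)$. Both lower bounds hold when the board is a single row and the head can carry all components at once.

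**Keywords:** vehicle routing, printed circuit board, rotary head, approximation algorithms, hardness of approximation

## 1 Introduction

A collect-and-place machine assembles a printed circuit board (PCB) by loading several components from a feeder magazine onto a moving head, mounting them on the board, and repeating. Planning these operations is a vehicle routing problem with an unusual vehicle. The cargo sits on a ring of spindles, and only the spindle in the working position can be loaded or unloaded. A good order for collecting the components may be a poor order for placing them. The machine can use two different orders by turning the ring several steps in either direction, which is called *spindle jumping*, but the rotation takes time.

Seth, Klabjan and Ferreira [17] brought worst-case analysis to this machine. They identify simultaneous motion, magazine movement and spindle jumping as the features to be exploited, and they analyze iterated tour partitioning on networks whose edge costs absorb the pick-ups. These costs do not depend on which components make up the rest of a route, and the multi-commodity problem is left open. For $n$ components and $q$ spindles, their instance-independent ratios grow like $n/q$.

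In this paper we ask what can be guaranteed when component types, magazine movement and spindle jumping are all present.

### 1.1 Contributions and Outline

We prove the following for the model of Section 2, in which the magazine is linear and has any fixed speed, and the board is at least one indexing step away from it.

- There is a deterministic polynomial-time $O(q^{1/4}\log^2 q)$-approximation (Theorem C.1). In contrast, every schedule that places components in the order of collection, or in its reverse, can be off by a factor of $\Omega(\sqrt q)$.
- With $q$ part of the input, approximation within any constant is NP-hard (Theorem C.3).
- Under the Almost-Exponential Time Hypothesis (Almost-ETH), no polynomial-time algorithm has ratio $2^{(\log q)^{1-\varepsilon}}$ for any fixed $\varepsilon\in(0,1)$ (Theorem C.4).

In the hard instances the placement locations lie on one line and $q=n$. If rotation were instantaneous, one pass along the magazine and one along the board would solve them within a constant factor. The difficulty therefore comes from rotation. It persists when the algorithm may also rearrange and duplicate the feeders.

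The main new tool is an embedding of an arbitrary bipartite graph into two lines. We superimpose many copies of the graph so that each vertex moves only a little, on average, from one copy to the next, yet every 4-cycle stays within one copy. The first property lets the head serve a dense subgraph in all copies cheaply. The second prevents it from gaining much by mixing copies.

Section 2 defines the problem, Section 3 analyzes the heuristic, and Section 4 proves the lower bounds. We first review related work.

### 1.2 Literature Review

Tour partitioning gives a constant ratio for capacitated routing of a single commodity [11]. Ball and Magazine [1] analyze PCB machines that carry one component at a time. Apart from [17], work on rotary heads has been mostly computational; see, for example, [9].

Without rotation and magazine movement, our problem is a form of non-preemptive dial-a-ride. That problem has a constant ratio on a line [13], and ratios of order $\sqrt q$, up to logarithms, in general metrics [2, 10]. From Gupta et al. [10] we take the greedy selection of routes and the use of a partial spanning tree in a combined pick-up and delivery metric. Our choice of bases is the filtering technique of facility location [18].

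Zhao and Xiao [19] obtain a dial-a-ride ratio of about the fourth root of the number of locations. They also prove superconstant hardness on stars under the Exponential Time Hypothesis, by equipping the birthday graph of Manurangsi [15] with locally computable distributions. Section 4.3 follows this plan, and its counting argument is Manurangsi's. The revised version of [15] reports the refutation of that hypothesis and introduces the weaker Almost-ETH, which we use. Hiding the witness in order to obtain a covering instance goes back to Feige and Kilian [6], and secret sharing against local probes is used in [12]. The results of [19] involve no rotation, and their hardness needs a binding capacity.

Our intermediate problem is a version of the edge-partition problem of [8]. The statements about it serve only as tools. Sidon sets were used to embed graphs into circulant graphs in [3], and triangular systems of equations were used to exclude short cycles in [14, 16].

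In summary, we know of no earlier superconstant hardness result for sequencing with a rotary head, and of no earlier ratio of order $o(\sqrt q)$.

## 2 Problem Statement

### 2.1 Formal Definition of the Machine Model

There are $n$ components and $q\ge2$ spindles. Component $i$ has a slot coordinate $a_i\in\mathbb Q$, shared by all components of its type, and a placement location $b_i=(b_i^x,b_i^y)\in\mathbb Q^2$. The state of the machine consists of the head position $z\in\mathbb R^2$, the magazine offset $p\in\mathbb R$, and the angle $\phi\in\mathbb R/q\mathbb Z$. The rules are as follows.

1. The angle and each coordinate of $z$ change at rate at most 1, and $p$ changes at rate at most $v$. All motions may be simultaneous.
2. Spindle $s\in\{0,\dots,q-1\}$ can pick $i$ when $\phi=s$ and $z=(a_i+p,0)$. It can place $i$ when $\phi=s$ and $z=b_i$.
3. A *route* picks components with distinct spindles and then places all of them, in any order.
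4. A *schedule* is a sequence of routes that serves every component and starts and ends in the all-zero state.

We minimize the duration of the schedule and denote the optimum by $C^*$. The unit rates only fix the units of time and length. We assume $b_i^y\ge1$, so that consecutive operations are at least one time unit apart. Norms are maximum norms and logarithms have base 2.

The speed $v\ge0$ is a fixed constant. For $v>0$, slowing a schedule down converts it between speeds $v$ and 1, and approximation ratios change by a factor of at most $\max\{v,1/v\}$. We therefore take $v\in\{0,1\}$. If components $i$ and $j$ are handled $\tau$ time units apart, their spindles are at cyclic distance at most $\tau$, and

$$|a_i-a_j|\le2\tau\ \text{ for two picks},\qquad \|b_i-b_j\|\le\tau\ \text{ for two placements}.\tag{1}$$

### 2.2 Variants of the Problem

The *general case* is the problem just defined. In the *single-row case*, all $b_i^y$ are equal and $q=n$. The upper bound is proved for the former and the lower bounds for the latter.

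## 3 Analysis of a Heuristic for the General Case

Let $Q=\min\{q,n\}$. Put $p_i=0$ if $v=0$, and $p_i=b_i^x-a_i$ if $v=1$. The *anchor* of $i$ is $\omega_i=(b_i,p_i)\in\mathbb R^3$, and its crossing distance is $r_i=\|b_i-(a_i+p_i,0)\|$. If a schedule picks $i$ at position $(z,p)$ and carries it for time $\tau$, then $z=(a_i+p,0)$ and $\|z-b_i\|\le\tau$. Hence

$$r_i\le\tau,\qquad\|(z,p)-\omega_i\|\le\tau.\tag{2}$$

Let $\varrho_i$ be the least radius of a closed ball about $\omega_i$ that contains the anchors of $Q$ components. Scan the components by nondecreasing $\varrho_i$, and declare $\omega_i$ a *base* unless an earlier base is within distance $4\varrho_i$.

Given a finite metric, a root and an integer $h$, Garg's algorithm [7] finds a tree containing the root and at least $h$ points, of at most twice the minimum length. Doubling and shortcutting gives a closed tour on exactly $h$ points including the root. We call it an *$h$-tour*.

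For each unserved root $i$ and each $h\le Q$, we form the following candidate routes whenever enough components are available.

- *Sequential candidate.* Compute an $h$-tour on the unserved components in the metric $d(j,j')=\max\{|a_j-a_{j'}|,\|b_j-b_{j'}\|\}$. Assign spindles $0,\dots,h-1$ in tour order. Pick and place in this order.
- *Jumping candidates.* For each $\delta$ of the form $|a_j-a_i|$ and each $g\in\{1,\dots,h\}$, compute an $h$-tour in the board metric on the unserved components whose slots are within $\delta$ of $a_i$. Sort its components by slot and cut them into at most $g$ *strips* of at most $\lceil h/g\rceil$ components. List the strips consecutively, each in tour order. Assign spindles $0,\dots,h-1$ and place in list order. For picking, cut each strip's list into at most $g$ *cells* of at most $\lceil h/g^2\rceil$ consecutive components. Pick cell after cell, each in slot order.

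A candidate is run as a round trip from the base nearest to $\omega_i$, starting and ending at angle 0. The machine first moves to $\omega_i$ and keeps the magazine still during the route.

Let $\Lambda$ be the length of the $h$-tour, and let $e_i$ be $r_i$ plus the distance from $\omega_i$ to its base. The durations of the two kinds of candidates are, respectively,

$$O(e_i+\Lambda+h),\qquad O\big(e_i+g(\delta+\Lambda)+h+h^2/g^2\big).\tag{3}$$

For the second bound, each strip needs board travel $O(\Lambda)$. Its slot range is traversed $O(g)$ times, and these ranges have total length at most $2\delta$. Consecutive picks are at most $2\lceil h/g^2\rceil$ spindles apart.

**Description of the Heuristic**

1. Compute the bases.
2. Select a candidate with the least duration per component, and mark its components as served.
3. Repeat step 2 until all components are served.
4. Traverse a doubled minimum spanning tree on the bases and the origin, running each selected candidate from its base.

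There are polynomially many candidates, so the running time is polynomial.

### 3.1 Approximation Ratio

Split an optimal schedule into *segments* of consecutive routes, each with at least $Q$ and fewer than $3Q$ components. Let $T_S$ be the duration of segment $S$, and let $S(i)$ be the segment containing $i$. Then $\sum_S T_S=C^*$ and $T_S\ge|S|$. We begin with lower bounds on these durations.

**Theorem A.1** *We have $T_{S(i)}\ge e_i/13$ for every $i$. Moreover, $C^*$ is at least $1/43$ times the length of a shortest closed tour through the bases and the origin.*

**Proof:** By (2), the anchors of a segment $S$ are within $3T_S$ of each other, so $\varrho_i\le3T_{S(i)}$. Each $\omega_i$ is within $4\varrho_i$ of a base $\omega_w$ with $\varrho_w\le\varrho_i$. Together with (2), this proves the first claim.

For a base $\omega_w$, let $N_w$ be the set of components with anchors within $\varrho_w$ of it. These sets have at least $Q$ elements, and they are disjoint by the scanning rule. Every $i\in N_w$ has $\varrho_i\ge\varrho_w/2$. Otherwise an earlier base would lie within $\varrho_w+4\varrho_i<3\varrho_w$ of $\omega_w$.

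Hence, for every $i\in N_w$, the distance from $\omega_w$ to the optimal trajectory of $(z,p)$ is at most $\varrho_w+T_{S(i)}\le7T_{S(i)}$. Averaging over $N_w$ and summing over the bases bounds the total of these distances by $(7/Q)\sum_iT_{S(i)}\le21C^*$. Adding a return trip from the trajectory to each base gives the tour. $\square$

Next we bound the cost of the best candidate.

**Theorem B.1** *If a segment $S$ has $u\ge1$ unserved components, then some candidate has duration $O(q^{1/4}\log q)\,T_S/u$ per component.*

**Proof:** Write $T=T_S$, $c=T/u\ge1$ and $h=\lceil u/3\rceil\le Q$. It suffices to find a candidate with $h$ components and duration $O(Tq^{1/4}\log q)$.

Let first $c\ge q^{1/4}/\log^2q$. Take any $h$ of the $u$ components, with one of them as the root. By (1), a choice $\delta\le2T$ admits them all, and they span a board tree of length at most $T$. Thus $\Lambda\le4T$. For $g=\lceil(h/c)^{1/3}\rceil$ we have $h^2/g^2\le ghc\le gT$. By (3) and Theorem A.1, the jumping candidate takes time $O(gT)$, and $g\le1+(q/c)^{1/3}=O(q^{1/4}\log q)$.

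Let now $c<q^{1/4}/\log^2q$, so that $T\le3q^2$. Let $J=O(\log q)$ be the least integer with $2^J>T$. For each $\ell=1,2,4,\dots,2^J$, cover the time span of $S$, from its start, by at most $3T/\ell$ half-open *periods* of length $\ell$. Number the $u$ components by route and, within a route, by spindle. For $\ell\le u$, cut this numbering into at most $2u/\ell$ *windows* of $\ell$ consecutive numbers, the last possibly shorter.

The components handled in one period meet at most ten windows. Indeed, the routes strictly between the first and last routes active in the period contribute one run of at most $\ell$ consecutive numbers. The first and last routes each use an arc of at most $\ell$ spindles, and so contribute at most two such runs each. Every run meets at most two windows.

Put $\mu=60c(J+1)$. For every $\ell\le u$, delete the components of each window that is handled in more than $\mu$ periods. There are at most $30T/(\ell\mu)$ such windows, so at most $u/(2(J+1))$ components are deleted for each $\ell$. At least $u/2$ components remain, hence at least $h$.

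At scale $\ell$, put two remaining components in the same class if they have the same pick period and the same placement period. For $\ell\le u$ there are at most $2u\mu^2/\ell$ classes. For $\ell>u$ there are at most $9T^2/\ell^2\le9c^2u/\ell$, so the same bound holds. By (1), a class has $d$-diameter at most $2\ell$.

The classes are nested. They are singletons for $\ell=1$, and there is one class for $\ell=2^J$. Choose a representative of each class and join it to the representative of its parent. This connects the remaining components at total length at most

$$8Ju\mu^2=O(cT\log^3q)=O(Tq^{1/4}\log q).$$

The resulting graph contains a tree on $h$ components. By (3), the sequential candidate rooted at one of them has the required duration. $\square$

Combining the two theorems gives the first main result.

**Theorem C.1** *In the general case, for every fixed magazine speed, the heuristic returns a schedule of duration $O(q^{1/4}\log^2q)\,C^*$.*

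**Proof:** Spread the duration of each selected candidate evenly over its components. By Theorem B.1, the components of $S$ receive at most

$$O(q^{1/4}\log q)\,T_S\sum_{u=1}^{|S|}\frac1u=O(q^{1/4}\log^2q)\,T_S.$$

Sum over the segments. By Theorem A.1, step 4 adds at most $86C^*$. $\square$

### 3.2 The Need for Spindle Jumping

Let $q=g^2$. For $s,t\in\{1,\dots,g\}$, create a component with slot $sq$ and location $(tq,q+s)$. Assign the spindles in lexicographic order of $(t,s)$, pick slot by slot, and place in spindle order. This takes time $O(q^{3/2})$.

Suppose instead that each route places in its pick order or in the reverse order. Two consecutive components differ in $s$ or in $t$, which by (1) costs at least $q/2$ in one of the two phases. Each route also pays at least $q$ to reach the board. The duration is thus at least $q^2/2$, which is $\Omega(\sqrt q)\,C^*$.

## 4 Analysis of the Single-row Case

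### 4.1 From Bipartite Graphs to Single-row Boards

Let $H$ be a bipartite graph with edge set $E\ne\emptyset$, and let $k\ge2$ be an integer. We write $V(F)$ for the set of vertices touched by an edge set $F$.

- An *$L$-cover* is a family of at most $L|E|/k^2$ subgraphs that cover $E$, each with at most $k$ vertices on each side.
- A *$\lambda$-partition* is a family of disjoint edge sets $F$, each of size at most $k^2$, that omits at most $\lambda k^{-1/7}|E|$ edges and satisfies $\sum_F|V(F)|\le\lambda|E|/k$.

Number each side of $H$ with integers from $\{0,\dots,N-1\}$, where $N$ is the size of the larger side. Choose a prime $P$ with $4N^3<P\le8N^3$, and put $\sigma(u)=u+2Nu^2$. The residue of $\sigma(u)+\sigma(u')$ modulo $P$ determines $u+u'$ and $u^2+u'^2$, and hence the multiset $\{u,u'\}$. We call this the *Sidon property*.

For $j=(j_1,j_2,j_3)\in\mathbb Z_P^3$, a left vertex $u$ and a right vertex $w$, define

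$$x(u,j)=(j_1+\sigma(u),\ j_2,\ j_3),\qquad y(w,j)=(j_1,\ j_2+\sigma(w),\ j_3+\sigma(w)j_1).$$

The bipartite graph $\tilde H$ has a copy of $\mathbb Z_P^3$ on each side. It has an edge from $x(u,j)$ to $y(w,j)$ for every $uw\in E$ and every $j$. The edges with a given $j$ form *copy $j$* of $H$. An edge $xy$ determines its copy $j=(y_1,x_2,x_3)$, and it satisfies

$$\sigma(u)=x_1-y_1,\qquad\sigma(w)=y_2-x_2,\qquad y_3-x_3=(y_2-x_2)y_1.\tag{4}$$

**Lemma 1** *Two distinct copies share at most two vertices. Every 4-cycle of $\tilde H$ lies in a single copy.*

**Proof:** If $x(u,j)=x(u',j')$ with $j\ne j'$, then $u\ne u'$ and $\sigma(u)-\sigma(u')=j_1'-j_1$. By the Sidon property, at most one pair $(u,u')$ satisfies this. The same argument, with the second coordinate, applies on the right.

Consider a 4-cycle with left vertices $x\ne x'$ and right vertices $y\ne y'$. Put $\Delta x=x-x'$ and $\Delta y=y-y'$. Take the alternating sum of each equation in (4) over the four edges. The first two equations, by the Sidon property, and the third directly, give

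$$\Delta x_1\Delta y_1=0,\qquad\Delta x_2\Delta y_2=0,\qquad\Delta x_2\Delta y_1=0.$$

If $\Delta x_2\ne0$, then $\Delta y_1=\Delta y_2=0$, and (4) gives $\Delta y_3=0$, contrary to $y\ne y'$. Thus $\Delta x_2=0$, and (4) gives $\Delta x_3=0$. Hence $\Delta x_1\ne0$ and $\Delta y_1=0$. All four edges have the same $(y_1,x_2,x_3)$. $\square$

Let $M=P^3$ and $B=k^2$. Read a triple as the integer $\langle x\rangle=x_1P^2+x_2P+x_3\in[0,M)$. The instance $I(H,k)$ has one component for each edge $xy$ of $\tilde H$, with slot $B\langle x\rangle$ and location $(B\langle y\rangle+\epsilon,B)$. The numbers $\epsilon\in[0,1)$ are distinct multiples of $1/n$, and serve only to make the locations distinct. We have $n=M|E|$, and we set $q=n$.

We first show that a short schedule forces a good partition.

**Theorem A.2** *If $I(H,k)$ has a schedule of duration $T\le\lambda kn$, then $H$ has a $48\lambda$-partition.*

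**Proof:** Cut the ring into *sectors* of $B$ consecutive spindles, the last possibly shorter. A *group* is the set of components of one route in one sector. It is a set $G$ of at most $k^2$ edges of $\tilde H$.

Cover the schedule by at most $2T/B$ half-open periods of length $B$. Crossing between magazine and board takes time $B$, so a period contains only picks or only placements, all from one route. It uses at most three sectors. By (1), it visits at most two left vertices or at most two right vertices. Therefore

$$\sum_G|V(G)|\le12T/B\le12\lambda n/k.\tag{5}$$

Fix a group $G$ and put $s=|V(G)|$. Split $G$ into *parts* according to copy. Call a part *large* if it touches at least $4\sqrt s$ vertices, and *small* otherwise.

Take any $r\le\sqrt s+1$ large parts. By Lemma 1, each shares at most $2\sqrt s$ vertices with the others, which is at most half of its vertices. Their vertex counts therefore sum to at most $2s$, and so $r\le\sqrt s/2$. In particular, there cannot be $\lfloor\sqrt s\rfloor+1$ large parts. Hence the vertex counts of all large parts sum to at most $2s$.

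Let the union of the small parts have $h$ edges and right degrees $d_y$. If two left vertices have several common neighbors in this union, all edges from them to these neighbors lie in one part, by Lemma 1. Thus they have at most $4\sqrt s$ common neighbors. We obtain

$$h^2/s\le\sum_yd_y^2\le h+4s^{5/2}\le5s^{5/2},$$

so $h\le3s^{7/4}$. Since also $h\le k^2$,

$$h\le(3s^{7/4})^{4/7}(k^2)^{3/7}\le2sk^{6/7}.$$

By (5), the large parts of all groups have total vertex count at most $24\lambda n/k$. The small parts have at most $24\lambda k^{-1/7}n$ edges in total. By averaging, some copy accounts for at most $2/M$ times each of these two bounds. Its large parts form a $48\lambda$-partition of $H$. $\square$

Conversely, a cover yields a short schedule.

**Theorem B.2** *If $H$ has an $L$-cover, then $I(H,k)$ has a one-route schedule of duration $O(Lkn)$.*

**Proof:** Let the cover have $R$ subgraphs, and assign each edge to one subgraph containing it. Give the components consecutive spindles, ordered first by subgraph and then by $\langle j\rangle$. Each subgraph occupies at most $BM$ consecutive spindles.

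Process the subgraphs in order. For each left vertex $u$ of the current subgraph, make one *sweep*, picking in spindle order the components of this subgraph that arise from edges at $u$. Afterwards, place the components by the corresponding sweeps for right vertices. There are at most $2kR$ sweeps, and each rotates through at most $BM$ steps.

As $\langle j\rangle$ increases, coordinate $t$ of $x(u,j)$ or of $y(w,j)$ runs $P^{t-1}$ times through a cyclic shift of $0,\dots,P-1$. Each run, with the step to the next run, has variation at most $3P$. This coordinate has weight $P^{3-t}$. Hence $\langle x(u,j)\rangle$ and $\langle y(w,j)\rangle$ each have total variation at most $9M$. The perturbations $\epsilon$ add at most one unit per component.

Thus each sweep, and each move between consecutive sweeps of one phase, takes time $O(BM)$. The first move, the crossing and the last move take time $O(RBM)$. The total is $O(kRBM)=O(Lkn)$. $\square$

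Applying Theorem A.2 to the output of an approximation algorithm gives the following.

**Theorem C.2** *For every fixed magazine speed there is a constant $c_0$ with this property. An $\alpha$-approximation for the single-row case, applied to the polynomial-size instance $I(H,k)$, distinguishes graphs with an $L$-cover from graphs with no $c_0\alpha L$-partition.*

On the magazine side, the proof of Theorem A.2 uses only that different types occupy different slots of pitch $B$. Theorem C.2 and its consequences therefore remain valid if the types may be reassigned to such slots, or stocked in several of them.

### 4.2 Constant Ratios

We use the theorem of Dinur, Guruswami, Khot and Regev [5] in the following form. For every fixed $f\ge4$, given an $f$-uniform hypergraph and an integer $K$, it is NP-hard to distinguish whether it has a vertex cover of size at most $K$ or none of size at most $(f-2)K$.

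Let there be $m\ge2$ hyperedges and no isolated vertices, and let $1\le K\le m$. Choose a prime $k$ between $m^{5f+7}$ and $2m^{5f+7}$. Identify the vertices with distinct elements $\xi\in\mathbb F_k$, and put $g_\xi=(1,\xi,\dots,\xi^{2f-1})\in\Gamma=\mathbb F_k^{2f}$. For a vertex set $e$, let $\Gamma_e$ be the span of its vectors. Any $2f$ of the vectors are independent, so

$$\Gamma_e\cap\Gamma_{e'}=\Gamma_{e\cap e'}\qquad\text{whenever }|e|,|e'|\le f.\tag{6}$$

Put $\kappa=\lfloor kK/m\rfloor$. The left vertices of $H$ are the points of $\Gamma$. The right vertices are the triples $(e,r,A)$, where $e$ is a hyperedge, $1\le r\le\kappa$, and $A$ is a coset of $\Gamma_e$. Such a triple is adjacent to the points of $A$. The graph has polynomial size, and

$$kK|\Gamma|/2\le|E|=m\kappa|\Gamma|\le kK|\Gamma|.\tag{7}$$

**Theorem A.3** *If $H$ has a $\lambda$-partition and $m\ge6\lambda$, then there is a vertex cover of size at most $2\lambda K$.*

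**Proof:** From each set $F$ of the partition, with $s=|V(F)|$, we discard at most $2sk/m^2$ edges. If $s>km^2$, we discard all of its at most $k^2$ edges. Otherwise we first discard the edges at right vertices of degree less than $k/m^2$ in $F$.

In the latter case, call a pair $(e,A)$ *rich* if $A$ contains at least $k/m^2$ left vertices of $F$. The cosets of $\Gamma_e$ are disjoint, so there are at most $m^5$ rich pairs. Call a left vertex $z$ *bad* if the hyperedges $e$ with $(e,z+\Gamma_e)$ rich form a nonempty family with no common vertex.

Such a family has a subfamily of at most $f+1$ members with no common vertex: take one member and, for each of its vertices, a member avoiding it. By (6), the corresponding cosets meet only in $z$. Hence there are at most $m^{5(f+1)}\le k/m^2$ bad vertices. Each has degree at most $s$, and we discard their edges as well.

Since $k^{1/7}\ge m^2$, at most $3\lambda|E|/m^2$ edges of $H$ are omitted or discarded in total.

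Fix a point $z$. For every $F$ with a surviving edge at $z$, the hyperedges of all its surviving edges at $z$ have a common vertex. Choose one, and let $X_z$ be the set of chosen vertices. By (7),

$$\sum_z|X_z|\le\sum_F|V(F)|\le\lambda K|\Gamma|.$$

If $X_z$ misses a hyperedge, then $\kappa$ edges at $z$ were omitted or discarded. This happens for at most $3\lambda|\Gamma|/m\le|\Gamma|/2$ points. One of the other points has $|X_z|\le2\lambda K$. $\square$

**Theorem B.3** *If there is a vertex cover of size at most $K$, then $H$ has a 4-cover.*

**Proof:** Assign each hyperedge to a cover vertex $\xi$ in it. Split the pairs $(e,r)$ assigned to each $\xi$ into as few batches of size at most $k$ as possible. There are at most $K+m\kappa/k\le2K$ batches.

A line with direction $g_\xi$ lies in a single coset of $\Gamma_e$ whenever $\xi\in e$. A batch of $\xi$ and such a line therefore determine a subgraph with at most $k$ vertices on each side. These subgraphs cover $E$. By (7), their number is at most $2K|\Gamma|/k\le4|E|/k^2$. $\square$

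We obtain the second main result.

**Theorem C.3** *For every fixed magazine speed and every constant $\alpha\ge1$, it is NP-hard to approximate the single-row case within $\alpha$.*

**Proof:** Put $\lambda=4c_0\alpha$ and choose $f\ge2\lambda+4$. Instances with $m<6\lambda$ are solved by enumeration. For the others, Theorems A.3, B.3 and C.2 show that an $\alpha$-approximation decides the vertex cover gap problem. $\square$

### 4.3 Almost-polynomial Ratios

Almost-ETH states that, for every $\gamma>0$, 3SAT on $m_0$ variables has no deterministic algorithm with running time $O(2^{m_0^{1-\gamma}})$. It implies the same statement with $m_0$ counting clauses [15, Hypothesis 3 and Lemma 4].

By Dinur's PCP theorem [4], a formula with $m_0$ clauses can be converted in polynomial time into a formula $\varphi$ with $m\le m_0\,\mathrm{polylog}\,m_0$ clauses, in which each variable occurs boundedly often. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates a fixed positive fraction of the clauses of $\varphi$. After padding short clauses, we may assume that each clause has three distinct variables.

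Fix $0<\gamma<1/18$ and an even integer $D\ge4/\gamma$. Constants below may depend on $\gamma$, and $m$ is assumed large.

**The encoding.** Replace each variable by $D$ *share* bits, indexed by $\mathbb Z_D$, whose sum modulo 2 is its value. For a literal, let $(\psi_i)_{i\in\mathbb Z_D}$ be the shares of its variable, with share 0 complemented if the literal is positive. Thus $\sum_i\psi_i=1$ exactly when the literal is false.

For a clause with sequences $\psi,\psi',\psi''$, take a torus grid on $\mathbb Z_D^3$ with one new bit on each edge. The *check* at vertex $(i,j,l)$ requires the six incident bits to sum to $\psi_i\psi'_j\psi''_l$ modulo 2. A check involves nine bits. The torus is connected, so its checks can be satisfied exactly when their right-hand sides sum to zero, that is, when the clause is true.

Let $\beta=\Theta(m)$ be the total number of bits. A *random encoding* of an assignment chooses the shares uniformly subject to their sums. It then chooses, independently for each satisfied clause, a uniform solution of its checks.

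A bit is *near* a variable if it is one of its shares or lies on the torus of a clause containing it. A set $W$ of bits is *safe* if fewer than $D/2$ of its bits are near any one variable.

**Lemma 2** *For safe $W$, the distribution of the random encoding on $W$ is the same for all assignments that satisfy the clauses whose tori meet $W$.*

**Proof:** On one such torus, let $I_1,I_2,I_3$ be the sets of coordinates of endpoints of edges in $W$. Each has fewer than $D$ elements. Delete these edges. A plane obtained by fixing coordinate $t$ to a value outside $I_t$ remains connected, and any two such planes with different $t$ meet. Hence all vertices outside $I_1\times I_2\times I_3$ lie in one connected component.

Given the shares, the deleted edge bits are uniform subject to one equation per component: the bits leaving it sum to the total of its right-hand sides. Since the clause is true, the equation of the outside component follows from the others. The distribution therefore depends only on shares indexed by $I_1,I_2,I_3$.

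Over all tori, and including the shares in $W$, each bit near a variable accounts for at most two of its shares. Thus fewer than $D$ shares of each variable matter. These are independent and uniform, whatever the assignment. $\square$

**The graph.** Put $\ell=\lceil\beta^{1-\gamma}\rceil$, $\theta=\ell/\beta$ and $k=\binom\beta\ell$. A *view* assigns values to exactly $\ell$ bits and violates no check contained in its domain. Each side of $H$ is a copy of the set of views.

Consider a left and a right view, and let $W$ be the union of their domains. Their *weight* is the probability that the distribution of Lemma 2 agrees with both. The weight is zero if $W$ is unsafe or if no assignment satisfies the clauses concerned. Only $O(\ell)$ bits are relevant, so enumeration computes the weight in time $2^{O(\ell)}$. The encoding is uniform on its support, so positive weights are at least $2^{-\beta}$.

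For $0\le b\le\beta$, let $E_b$ be the set of pairs with weight in $(2^{-b-1},2^{-b}]$. Take $E=E_b$ for a $b$ maximizing $2^{-b}|E_b|$. Adjacent views agree on their common bits. The construction takes time $2^{O(\ell\log\beta)}$.

**Theorem A.4** *If $\varphi$ is unsatisfiable and $E\ne\emptyset$, then every $\lambda$-partition of $H$ has $\lambda\ge2^{\Omega(\beta^{1-18\gamma})}$.*

**Proof:** Every assignment to the $\beta$ bits violates a check in each of $\Omega(m)$ clauses, and each check meets boundedly many others. It therefore violates at least $\zeta\beta$ pairwise disjoint checks, for a constant $\zeta>0$.

Put $t=\lceil6/(\zeta\theta^9)\rceil$. Let $Z$ count the tuples of $t$ left and $t$ right views, with repetition allowed, in which all left-right pairs are adjacent. For such a tuple, each bit can be given one of four labels:

- 0, if no view gives it the value 1;
- 1, if no view gives it the value 0;
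- *left*, if no right view uses it;
- *right*, if no left view uses it.

Fix one of the $4^\beta$ labelings. Give a partial assignment on $r$ bits the mass $\theta^r(1-\theta)^{\beta-r}$, and give a tuple the product of its masses. We bound the total mass of the tuples of partial assignments, of any sizes, that respect the labeling and whose members violate no check.

Summing over its possibilities, a bit labeled 0 or 1 contributes a factor 1. Any other bit contributes $(1+\theta)^t(1-\theta)^t=(1-\theta^2)^t$.

Extend the labels 0 and 1 to a full assignment, and take at least $\zeta\beta$ disjoint checks that it violates. A check containing a bit labeled left or right contributes at most $(1-\theta^2)^t$. For any other check, each member of the tuple must omit one of the nine bits, so the contribution is at most $(1-\theta^9)^{2t}$. The total mass is thus at most $e^{-\zeta\theta^9t\beta}$.

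Since $\ell$ is a mode of the binomial distribution with parameters $\beta$ and $\theta$, each view has mass at least $1/((\beta+1)k)$. For large $\beta$ we have $(\beta+1)^2\le e^{\zeta\theta^9\beta/2}$, and so

$$Z\le4^\beta\big((\beta+1)k\big)^{2t}e^{-\zeta\theta^9t\beta}\le4^\beta e^{-3\beta}k^{2t}\le4^{-\beta}k^{2t}.\tag{8}$$

Put $\rho=2^{\beta/(2t^2)}$. We claim that a set $F$ of at most $k^2$ edges on $s$ vertices has $|F|\le sk/\rho$. If $s<k/\rho$, this follows from $|F|\le s^2$.

Otherwise, pad both sides of $F$ to $s$ vertices. By convexity, a $t$-tuple of left vertices has on average at least $s(|F|/s^2)^t$ common neighbors. By convexity again, $Z\ge s^{2t}(|F|/s^2)^{t^2}$. With (8), this gives

$$(|F|/s^2)^{t^2}\le\rho^{2t-4t^2}\le\rho^{-2t^2}.$$

Hence $|F|\le\min\{s^2/\rho^2,k^2\}\le sk/\rho$, as claimed.

A $\lambda$-partition must therefore satisfy $1\le\lambda/\rho+\lambda k^{-1/7}$. The result follows from $\log\rho=\Omega(\theta^{18}\beta)$ and $k\ge2^\ell$. $\square$

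**Theorem B.4** *If $\varphi$ is satisfiable, then $E\ne\emptyset$ and $H$ has a $24\beta^2$-cover.*

**Proof:** The union of two independent random $\ell$-sets contains $D/2$ prescribed bits with probability at most $(2\theta)^{D/2}=O(\beta^{-2})$. Boundedly many bits are near each variable, so at least half of the $k^2$ pairs of domains have a safe union.

For each such pair of domains the weights sum to 1, by Lemma 2 applied to a satisfying assignment. Hence $2^{-b}|E|\ge k^2/(2(\beta+1))$.

An encoding of a satisfying assignment agrees with exactly $k$ views on each side. The subgraph on these views contains any given edge with probability greater than $2^{-b-1}$. Take $6\beta2^b\le24\beta^2|E|/k^2$ independent encodings. An edge is missed with probability at most $e^{-3\beta}$, and $|E|\le9^\beta<e^{3\beta}$. Some outcome therefore covers $E$. $\square$

These two theorems give the third main result.

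**Theorem C.4** *Assume Almost-ETH. For every fixed magazine speed and every fixed $\varepsilon\in(0,1)$, the single-row case has no deterministic polynomial-time approximation with ratio $2^{(\log q)^{1-\varepsilon}}$.*

**Proof:** Fix a positive rational $\gamma\le\varepsilon/19$ and build $H$. If $E=\emptyset$, the formula is unsatisfiable by Theorem B.4. Otherwise build $I(H,k)$. It has $\log q=O(\beta^{1-\gamma}\log\beta)$, which is at most $\beta$ for large $\beta$. The stated ratio $\alpha$ thus satisfies

$$24\beta^2c_0\alpha=2^{O(\beta^{1-\varepsilon})}=2^{o(\beta^{1-18\gamma})}.$$

By Theorems A.4, B.4 and C.2, the approximation algorithm decides satisfiability. The total time is $2^{O(\beta^{1-\gamma}\log\beta)}=O(2^{m_0^{1-\gamma/2}})$, contradicting Almost-ETH. $\square$

## 5 Conclusions

In the model of Section 2, multi-commodity placement sequencing with spindle jumping admits the ratio $O(q^{1/4}\log^2q)$ at any fixed magazine speed, regardless of the number of components. Some dependence on $q$ is unavoidable unless P = NP, so no polynomial-time refinement of tour partitioning can then recover the constant guarantee of classical vehicle routing. Under Almost-ETH, even the ratio $2^{(\log q)^{1-\varepsilon}}$ is out of reach.

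The lower bounds are asymptotic in $q$ and do not determine the best constant for a head of a given small size. We have not shown that the exponent $1/4$ is optimal. It also remains open to remove the dependence of the upper bound on the magazine speed.
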